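# A Short Proof by Averaging of Strong Convergence for an Inertial Viscosity Projection Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Singh and Chandok on an inertial viscosity method for an inverse strongly monotone variational inequality and a sequence of nonexpansive mappings in a real Hilbert space. We bound the error in terms of a weighted mean of the iterates and show that every weak cluster point of these means is a common solution. The proof needs neither asymptotic regularity nor the demiclosedness principle. Under the original conditions on the parameters, it allows the AKTT summability condition to be weakened to pointwise convergence of the mappings. Fixed points of the limit mapping are assumed to be common fixed points. The original proof uses this assumption tacitly, and we show that it cannot be omitted.

## 1. Introduction

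Many constrained optimization problems can be written as variational inequalities. Given a nonempty closed convex set $C$ in a real Hilbert space $H$ and a mapping $K:H\to H$, one seeks a point of

$$\mathrm{VI}(C,K)=\{a\in C:\ \langle Ka,b-a\rangle\ge 0\ \text{ for all } b\in C\}. \tag{1}$$

For inverse strongly monotone $K$, Takahashi and Toyoda [1] approximated weakly a point of this set that is also fixed by a nonexpansive mapping. Iiduka and Takahashi [2] obtained strong convergence by using Halpern's iteration [3].

Wittmann [4] proved that Halpern's iteration converges when its parameters tend to zero, have divergent sum, and have bounded variation. Moudafi [5] replaced the anchor point by a contraction, and Marino and Xu [6] added a strongly positive operator. Aoyama, Kimura, Takahashi, and Toyoda [7] treated sequences of mappings under a summability hypothesis now called the AKTT-condition. In 2024, Singh and Chandok [8, Theorem 10] combined these features with an inertial term and an adaptive step size. Their theorem is our subject.

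The usual proof of such a theorem begins with asymptotic regularity, $\|a_{n+1}-a_n\|\to0$, obtained by subtracting consecutive steps and applying Xu's lemma on recursive inequalities [9]. One then identifies the weak cluster points of the iterates by demiclosedness, or compares the iterates with an implicit path, and applies Xu's lemma again. The most economical versions we know that are close to the present setting are those of Chancelier [10], for varying mappings, and May and Bin Ali [11], for perturbed iterations. The recent analysis of Dumitru and Leuştean [12] also starts from asymptotic regularity.

Our observation is that the cluster points of the iterates need not be studied. When the basic error recursion is summed, the iterates enter the resulting bound only through one weighted mean. Cluster points of means can be identified by the telescoping computation familiar from Baillon's ergodic theorem [13] and its weighted form due to Brézis and Browder [14]. The closest precedent we know is the work of Shioji and Takahashi [15]. They apply Banach limits to Halpern's iteration, but still use asymptotic regularity to return to ordinary limits.

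The main features of the proof are the following.

(i) It rests on two one-step inequalities, (9) and (12), summed with the same weights.

(ii) Beyond elementary Hilbert space geometry, it uses only Banach's contraction principle and weak sequential compactness.

(iii) The mappings need only converge pointwise on $C$, to a mapping whose fixed points are common fixed points.

Section 2 proves two elementary lemmas, and Section 3 proves the theorem. Sections 4 and 5 contain examples and applications.

## 2. Preliminaries

We write $\mathrm{Fix}(V)$ for the fixed point set of a mapping $V$. The metric projection $P_D$ onto a nonempty closed convex set $D\subset H$ satisfies, for all $a,b\in H$,

$$u=P_Da\iff u\in D\ \text{ and }\ \langle a-u,q-u\rangle\le0\ \text{ for all }q\in D, \tag{2}$$

$$\|P_Da-P_Db\|^2+\|(a-P_Da)-(b-P_Db)\|^2\le\|a-b\|^2. \tag{3}$$

The fixed point set of a nonexpansive self-mapping of $H$ is closed and convex. See [16] for these facts.

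**Definition 1.** A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$t$-contraction* if it is $t$-Lipschitz with $t<1$. A mapping $K$ is *$\tau$-inverse strongly monotone* ($\tau$-ism), where $\tau>0$, if

$$\langle a-b,Ka-Kb\rangle\ge\tau\|Ka-Kb\|^2\quad\text{for all }a,b\in H.$$

A bounded linear operator $G$ is *strongly positive* with coefficient $\bar\rho>0$ if $\langle Ga,a\rangle\ge\bar\rho\|a\|^2$ for all $a\in H$. A sequence $\{U_n\}$ satisfies the *AKTT-condition* if $\sum_n\sup_{a\in B}\|U_{n+1}a-U_na\|<\infty$ for every nonempty bounded $B\subset C$.

The first lemma is well known; compare [10, Remarks 7 and 21].

**Lemma 2.** *Let $K$ be $\tau$-ism, let $0<\kappa<2\tau$, and put $T_\kappa=P_C(I-\kappa K)$. If $V:C\to H$ is nonexpansive and $\mathrm{Fix}(V)\cap\mathrm{VI}(C,K)\ne\emptyset$, then $VT_\kappa$ is nonexpansive and $\mathrm{Fix}(VT_\kappa)=\mathrm{Fix}(V)\cap\mathrm{VI}(C,K)$.*

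*Proof.* Write $T=T_\kappa$. By (2), $\mathrm{Fix}(T)=\mathrm{VI}(C,K)$. By (3) and inverse strong monotonicity,

$$\|Ta-Tb\|^2+\|(a-Ta)-(b-Tb)-\kappa(Ka-Kb)\|^2\le\|a-b\|^2-\kappa(2\tau-\kappa)\|Ka-Kb\|^2. \tag{4}$$

Hence $T$ and $VT$ are nonexpansive. Let $a=VTa$ and take $b\in\mathrm{Fix}(V)\cap\mathrm{Fix}(T)$. Then $\|a-b\|\le\|Ta-Tb\|$, so (4) forces $Ka=Kb$ and $a-Ta=b-Tb=0$. Thus $a=Ta=Va$. The other inclusion is clear. □

The second lemma says that the weights we shall use are strongly regular in the sense of Lorentz [17].

**Lemma 3.** *Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Put*

$$W_0=1,\qquad W_n=\frac{W_{n-1}}{1-\alpha_n},\qquad w_n=W_n-W_{n-1}=\alpha_nW_n,$$

*and define the convex combinations*

$$M_N[x_n]=\frac1{W_N-1}\sum_{n=1}^Nw_nx_n.$$

*Then $W_N\to\infty$, and for real sequences:*

*(i) $M_N[e_n]\to0$ if $e_n\to0$;*

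*(ii) $M_N[d_n-d_{n+1}]\to0$ if $\{d_n\}$ is bounded.*

*Proof.* We have $W_N-1=\sum_{n\le N}\alpha_nW_n\ge\sum_{n\le N}\alpha_n\to\infty$. So the weight in $M_N$ of each fixed index tends to zero, which gives (i).

Set $\alpha_0=w_0=0$. Since $w_n-w_{n-1}=\alpha_{n-1}w_n+(\alpha_n-\alpha_{n-1})W_n$, summation by parts gives

$$M_N[d_n-d_{n+1}]=M_N[\alpha_{n-1}d_n]-\frac{W_N}{W_N-1}\alpha_Nd_{N+1}+\sum_{n=1}^N\frac{W_n}{W_N-1}(\alpha_n-\alpha_{n-1})d_n.$$

The first two terms tend to zero by (i) and $\alpha_n\to0$. The last does so by dominated convergence, because the factors $W_n/(W_N-1)$ are at most $1/\alpha_1$ and tend to zero for fixed $n$. □

## 3. Main Results

We keep the notation of [8] and assume the following.

- **(A1)** Each $U_n:H\to H$ is nonexpansive.
- **(A2)** $K:H\to H$ is $\tau$-ism.
- **(A3)** $\Omega:=\bigcap_n\mathrm{Fix}(U_n)\cap\mathrm{VI}(C,K)\neq\emptyset$.
- **(A4)** $G:H\to H$ is bounded, linear, and strongly positive with coefficient $\bar\rho>0$.
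- **(A5)** $g:H\to H$ is a $t$-contraction, $0<t<1$.
- **(A6)** $\omega_n\in(0,1)$ and $\varepsilon_n>0$ satisfy $\omega_n\to0$, $\sum\omega_n=\infty$, $\sum|\omega_{n+1}-\omega_n|<\infty$, and $\varepsilon_n/\omega_n\to0$.
- **(A7)** $Ua:=\lim_nU_na$ exists for every $a\in C$, and $\mathrm{Fix}(U)\subset\bigcap_n\mathrm{Fix}(U_n)$.

**Algorithm 1** (Singh and Chandok [8]). Choose $a_0,a_1\in H$, $\gamma>0$, $\kappa_1\in(0,2\tau)$, $\nu\in(0,1)$, and $0<\rho<\bar\rho/t$. For $n\ge1$, let

$$\begin{aligned}
\gamma_n&=\min\{\gamma,\ \varepsilon_n/\|a_n-a_{n-1}\|\},\\
c_n&=a_n+\gamma_n(a_n-a_{n-1}),\\
b_n&=P_C(c_n-\kappa_nKc_n),\\
a_{n+1}&=\omega_n\rho g(a_n)+(I-\omega_nG)U_nb_n,\\
\kappa_{n+1}&=\min\{\kappa_n,\ \nu\|c_n-b_n\|/\|Kc_n-Kb_n\|\}.
\end{aligned}$$

A quotient with zero denominator is read as $+\infty$.

**Remark 4.** In place of (A7), Theorem 10 of [8] assumes that the pair $(\{U_n\},U)$ satisfies the AKTT-condition. Taking $B=\{a\}$ shows that $\{U_na\}$ is then Cauchy, which gives the first half of (A7). The second half is an explicit hypothesis in [7, Theorem 3.4]. It is not written out in [8], but it is used there after equation (45). It has to be read as part of the condition on the pair, since the theorem is otherwise false (Example 1).

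**Remark 5.** In [8], $g$ is declared on $C$ but evaluated at $a_n$. So either $g$ is meant to be defined on $H$, or the iterates are meant to lie in $C$. In the second case, $g\circ P_C$ satisfies (A5) and produces the same iterates. The restrictions $\bar\rho<1$ and $\|G\|\le1$ of [8] will not be needed. Thus the next result contains [8, Theorem 10].

**Theorem 6.** *Under (A1)–(A7), the sequence $\{a_n\}$ of Algorithm 1 converges strongly to the unique $p\in\Omega$ such that*

$$\langle\rho g(p)-Gp,\ q-p\rangle\le0\quad\text{for all }q\in\Omega. \tag{5}$$

*Proof.* Since $K$ is $1/\tau$-Lipschitz, the nonincreasing sequence $\{\kappa_n\}$ is bounded below by $\min\{\kappa_1,\nu\tau\}$. It therefore has a limit $\kappa\in(0,2\tau)$. The pointwise limit $U$ is nonexpansive. By Lemma 2 and (A7), the mappings $S_n=U_nT_{\kappa_n}$ and $S=UT_\kappa$ are nonexpansive and $\mathrm{Fix}(S)=\Omega\subset\mathrm{Fix}(S_n)$. In particular, $\Omega$ is closed and convex. For each $z\in H$,

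$$\|S_nz-Sz\|\le|\kappa_n-\kappa|\,\|Kz\|+\|U_nT_\kappa z-UT_\kappa z\|\to0. \tag{6}$$

From now on we use only the following consequence of the algorithm:

$$a_{n+1}=\omega_n\rho g(a_n)+(I-\omega_nG)S_nc_n,\qquad\|c_n-a_n\|\le\varepsilon_n. \tag{7}$$

Put $\mu=(\bar\rho-\rho t)/2>0$. Expanding the square gives $\|I-\omega G\|\le(1-2\omega\bar\rho+\omega^2\|G\|^2)^{1/2}=1-\omega\bar\rho+O(\omega^2)$ as $\omega\downarrow0$. Hence, for all small $\omega>0$,

$$\|I-\omega G\|+\omega\rho t\le1-\mu\omega. \tag{8}$$

For such an $\omega$, the mapping $P_\Omega(I-\omega G+\omega\rho g)$ is a contraction. By (2), its unique fixed point $p$ is the unique solution of (5) in $\Omega$. Put $v=\rho g(p)-Gp$.

After discarding finitely many indices, we may assume that $\varepsilon_n\le\omega_n$ and that (8) holds for every $\omega_n$. Then $\alpha_n=\mu\omega_n$ satisfies the hypotheses of Lemma 3. In the notation of that lemma, let

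$$m_N=M_N[a_{n+1}].$$

*Step 1: the means control the error.* By (7),

$$a_{n+1}-p-\omega_nv=\omega_n\rho\,(g(a_n)-g(p))+(I-\omega_nG)(S_nc_n-p).$$

Since $\|S_nc_n-p\|\le\|a_n-p\|+\varepsilon_n$, inequality (8) yields

$$\|a_{n+1}-p-\omega_nv\|\le(1-\alpha_n)\|a_n-p\|+\varepsilon_n. \tag{9}$$

By induction, $\|a_n-p\|\le\max\{\|a_1-p\|,(\|v\|+1)/\mu\}$. So $\{a_n\}$, $\{g(a_n)\}$, $\{S_nc_n\}$, and $\{m_N\}$ are bounded.

Write $r_n=\|a_n-p\|^2$. Squaring (9) and using $\varepsilon_n/\alpha_n\to0$, we obtain

$$r_{n+1}\le(1-\alpha_n)r_n+\alpha_n\Big(\frac2\mu\langle v,a_{n+1}-p\rangle+e_n\Big),\qquad e_n\to0. \tag{10}$$

Multiply by $W_n$ and sum over $n\le N$. The terms in $r_n$ telescope because $(1-\alpha_n)W_n=W_{n-1}$. Dividing by $W_N-1$ and using Lemma 3(i), we get

$$r_{N+1}\le\frac{r_1}{W_N-1}+\frac2\mu\langle v,m_N-p\rangle+M_N[e_n]=\frac2\mu\langle v,m_N-p\rangle+o(1). \tag{11}$$

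*Step 2: weak cluster points of the means lie in $\Omega$.* Let a subsequence of $\{m_N\}$ converge weakly to $z$. By (7), $a_{n+1}-S_nc_n=\omega_n(\rho g(a_n)-GS_nc_n)\to0$. Together with (6), this gives

$$\|a_{n+1}-Sz\|\le\|S_nc_n-S_nz\|+o(1)\le\|a_n-z\|+o(1). \tag{12}$$

Put $d_n=\|a_n-z\|^2$. Square (12), writing $a_{n+1}-Sz=(a_{n+1}-z)+(z-Sz)$:

$$\|z-Sz\|^2+2\langle a_{n+1}-z,z-Sz\rangle\le d_n-d_{n+1}+o(1).$$

Applying $M_N$ and Lemma 3, we find

$$\|z-Sz\|^2+2\langle m_N-z,z-Sz\rangle\le o(1).$$

Along the subsequence, the inner product tends to zero. Hence $z=Sz$, that is, $z\in\Omega$.

*Step 3: conclusion.* Choose a subsequence of $\{m_N\}$ along which $\langle v,m_N-p\rangle$ tends to its upper limit and which converges weakly, say to $z$. By Step 2, $z\in\Omega$. Then (11) and (5) give

$$\limsup_{N\to\infty}\|a_{N+1}-p\|^2\le\frac2\mu\langle v,z-p\rangle\le0.\qquad\square$$

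**Remark 7.**

(1) Lemma 2, the choice of $p$, and estimates (8)–(10) are standard; compare [6], [10], and [11, Lemma 3.2]. A proof along the lines of [7, 10, 11] needs them too. It also needs:

- a recursion for $\|a_{n+1}-a_n\|$ that tracks the variations of $\omega_n$, $\kappa_n$, and $U_n$;
- uniform convergence of $U_n$ on bounded sets;
- the demiclosedness principle, or convergence of an implicit path;
- Xu's lemma, applied at least twice.

Here these four ingredients are replaced by Lemma 3, the telescoping sum (11), and Step 2. The AKTT-condition serves only the first two, which explains why it disappears: (12) compares $S_n$ with $S$ at a single point.

(2) Inequalities (27) and (50) of [8] contain the remainders $(1-\omega_n\bar\rho)W$ and $(1-\omega_n\bar\rho)^2\omega_nL_2$, with constants $W$ and $L_2$. In general these are neither summable nor $o(\omega_n)$, so Xu's lemma does not apply to them as written. Keeping the bound $\|c_n-a_n\|\le\varepsilon_n$ avoids this difficulty.

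## 4. Examples

The first example shows that the fixed point inclusion in (A7) cannot be deleted, even under the AKTT-condition.

**Example 1.** Let $H=C=\mathbb R$, $K=0$, $g=0$, $G=I$, and $\bar\rho=t=\rho=1/2$. Take $\omega_n=1/(n+1)$ and $\varepsilon_n=(n+1)^{-3}$. Let $U_1\equiv1$ and $U_n=I$ for $n\ge2$. Then (A1)–(A6) and the AKTT-condition hold, with $U=I$ and $\Omega=\{1\}$. For $n\ge2$ we have $a_{n+1}=nc_n/(n+1)$, so

$$(n+1)|a_{n+1}|\le n|a_n|+n\varepsilon_n.$$

Thus $\{na_n\}$ is bounded, and $a_n\to0\notin\Omega$.

The second example shows that (A7) admits families excluded by the AKTT-condition.

**Example 2.** On $H=C=\ell^2$, let

$$U_nx=(x_1,-x_2,\dots,-x_{n+1},0,0,\dots).$$

These nonexpansive mappings converge pointwise to $Ux=(x_1,-x_2,-x_3,\dots)$. The fixed point set of $U$ and of each $U_n$ is the first coordinate axis, so (A7) holds. However, $\sup_{\|x\|\le1}\|U_{n+1}x-U_nx\|=1$ for every $n$.

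## 5. Applications

The two applications considered in [8] follow by taking $U_n=I$, for which (A1) and (A7) are automatic.

### 5.1. Convex Minimization

**Corollary 8.** *Let $h:H\to\mathbb R$ be convex and Fréchet differentiable with $L$-Lipschitz gradient, $L>0$, and suppose that $h$ attains its minimum over $C$. Under (A4)–(A6), Algorithm 1 with $U_n=I$, $K=\nabla h$, and $\tau=1/L$ converges strongly to a minimizer of $h$ over $C$.*

*Proof.* The Baillon–Haddad theorem (see [16]) states that the gradient of such a function is $1/L$-ism. The minimizers of $h$ over $C$ form the set $\mathrm{VI}(C,\nabla h)$, so Theorem 6 applies. □

### 5.2. Signal Recovery

Let $P$ be a nonzero real matrix, $b$ an observed vector, and $l>0$. The constrained LASSO problem is to minimize $h(a)=\frac12\|Pa-b\|_2^2$ over the compact convex set $C=\{a:\|a\|_1\le l\}$. Corollary 8 applies with $L=\|P\|^2$.

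## 6. Conclusion

Under (A1)–(A7), strong convergence of the Singh–Chandok method follows from averaging two one-step inequalities with the weights generated by the error recursion. The bounded variation of $\{\omega_n\}$ enters only through one summation by parts, and no summability is required of the mappings. Step 2 relies on the linearity of the inner product. It is natural to ask whether some substitute for it is available in uniformly smooth Banach spaces.
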